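# An iterated logarithm test for uniform rates of the hybrid steepest-descent method with varying relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang and He proved that an explicit hybrid steepest-descent algorithm for finitely many nonexpansive mappings on a Hilbert space converges strongly even if its relaxation parameters do not vary slowly. We ask when its fixed point residuals also tend to zero at a rate independent of the mappings. Let the step sizes tend to zero and let the relaxations stay away from 0 and 1. Suppose that, asymptotically, any $L$ consecutive steps of the path of accumulated relaxations stay within $D(L)$ of their chord, where $D\ge1$ is nondecreasing. We prove that such a rate exists if $\sum_k1/D(2^{2^k})=\infty$. If this series converges, then for every nonsummable null sequence of step sizes we construct relaxations that obey the bound but have no such rate, already for two linear mappings. The threshold is thus of order $\log\log L$. The same test governs strong convergence of almost cyclic products of averaged linear operators. In both cases it is sharp for the class of all parameter sequences obeying a bound of the given order.

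**Key–Words:** Variational inequalities, Hybrid steepest-descent method, Rates of asymptotic regularity, Products of averaged operators

## 1 Introduction

Let $H$ be a real Hilbert space and let $T_1,\dots,T_N:H\to H$ be nonexpansive mappings whose set $\mathcal F$ of common fixed points is nonempty. If $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, then exactly one $x^*\in\mathcal F$ satisfies
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in\mathcal F.\tag1$$
Yamada's hybrid steepest-descent method [1] approximates $x^*$ without projecting onto $\mathcal F$. Zhou and Wang [2] introduced the variant
$$x_{n+1}=(I-\lambda_n\mu F)S_nx_n,\qquad S_n=T_N^n\cdots T_1^n,\qquad T_i^n=(1-\beta_n^i)I+\beta_n^iT_i,\tag2$$
where $0<\mu<2\eta/\kappa^2$ and $\lambda_n\in(0,1)$. We call $S_n$ a *sweep* and $(\beta_n^i)$ the *schedule*. They obtained strong convergence under four conditions:

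(i) $\lambda_n\to0$;

(ii) $\sum_n\lambda_n=\infty$;

(iii) $0<\beta_*\le\beta_n^i\le\beta^*<1$;

(iv) $\beta_{n+1}^i-\beta_n^i\to0$ for each $i$.

Yang and He showed that the last one can be dropped.

**Theorem 1** ([3]) *Under (i)–(iii), the sequence generated by (2) converges strongly to $x^*$.*

Their proof works with subsequences and does not say how long to iterate. No bound on $\|x_n-x^*\|$ can be independent of the mappings, as $T_1=(1-\varepsilon)I$ shows for small $\varepsilon$. The natural quantity is therefore the computable residual
$$r(x)=\max_i\|x-T_ix\|.$$
We say that (2) has a *uniform rate* if there are numbers $\varepsilon_n\to0$, depending only on the parameter sequences and on $\mu,\eta,\kappa$, such that
$$r(x_n)\le\varepsilon_n\rho,\qquad\rho=\|x_0-p\|+\|Fp\|,$$
for all $H$, $T_i$, $F$, $x_0$ and $p\in\mathcal F$.

For one mapping and suitable parameters, rates of order $1/n$ are known [5, 6]. Rates for a relaxed Halpern iteration, under conditions on the variation of its parameters, are given in [7]. For several mappings, Körnlein [8] obtained rates of metastability for Yamada's method, and Barros et al. [9] obtained rates for Halpern iterations under error bounds. We know of no earlier work that determines how much a schedule may oscillate before uniform rates are lost.

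The relevant measure of oscillation is geometric. Consider the path
$$\Gamma(n)=\sum_{k<n}(\beta_k^1,\dots,\beta_k^N)\in\mathbb R^N.$$
For integers $a<b$, the *width* $w[a,b]$ is the largest distance from a point $\Gamma(n)$, $a\le n\le b$, to the segment joining $\Gamma(a)$ and $\Gamma(b)$. Put $w(L)=\limsup_{n\to\infty}w[n,n+L]$. Condition (iv) implies $w\equiv0$.

A *gauge* is a nondecreasing function $D:\mathbb N\to[1,\infty)$. We write
$$\Sigma_D(n)=\sum_{k\ge0:\ 2^{2^k}\le n}\frac1{D(2^{2^k})}$$
and consider the test
$$\Sigma_D(\infty)=\infty.\tag3$$
A gauge of order $\log\log L$ passes it. A gauge of order $(\log\log L)^{1+\varepsilon}$ does not. Our results are as follows.

- Under (i) and (iii), algorithm (2) has a uniform rate if $w\le D$ for a gauge satisfying (3) (Theorem 6).
- If $D$ fails (3), then for every $(\lambda_n)$ satisfying (i) and (ii) there is a schedule with $N=2$, values in $[\frac14,\frac34]$ and $w\le D$ that has no uniform rate (Theorem 10).
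- Without the steepest-descent step, the worst residual after $n$ sweeps, over schedules satisfying (iii) with $w[a,b]\le D(b-a)$, is at most $Ce^{-c\Sigma_D(n)}$ times the initial distance to $\mathcal F$. A lower bound of the same form, with other constants, holds for $N\ge2$ and values in $[\frac14,\frac34]$ once $\sup D$ exceeds an absolute constant (Theorems 5 and 9).
- Almost cyclic products of averaged linear operators converge strongly if their widths are bounded by a gauge satisfying (3). For any gauge $D$ failing (3), they can diverge with widths $O(D)$ (Theorem 11).

The test is sharp for the class of all schedules obeying a given bound. We do not claim that it is necessary for each individual schedule.

The upper bounds compare an orbit with its own translate after giving each mapping a separate time scale. They use an auxiliary sequence, as in perturbed iterate analysis [13], and Widman's hole-filling device [14]. The counterexamples use the classical ideas of removing time dependence by a clock variable [15] and of resonant transfer between two levels [16].

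Section 2 contains elementary estimates. Section 3 proves the rates, Section 4 proves their sharpness, and Section 5 gives extensions.

## 2 Preliminaries

Our positive results hold under a condition weaker than (iii):

(iii′) $0\le\beta_n^i\le\beta^*<1$, and for some integer $q\ge1$ and some $\beta_*>0$ we have $\sum_{k=n}^{n+q-1}\beta_k^i\ge\beta_*$ for all $n$ and $i$.

This allows *almost cyclic* control, in which each step applies a single mapping and every mapping is used within any $q$ consecutive steps. In Sections 2 and 3 we assume (iii′). The positive constants $C,c$ may change from line to line. They depend only on $N,q,\beta_*,\beta^*$ and, when $F$ is involved, on $\mu,\eta,\kappa$.

Each $I-T_i$ is monotone and 2-Lipschitzian. For nonexpansive $Q,Q'$ we have $\|QQ'x-x\|\le\|Qx-x\|+\|Q'x-x\|$. Hence
$$\|S_{b-1}\cdots S_ax-x\|\le N(b-a)\,r(x).\tag4$$

An *orbit* is a sequence with $y_{n+1}=S_ny_n$. For an orbit we write
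$$y_n^0=y_n,\quad y_n^i=T_i^ny_n^{i-1},\quad a_n^i=(I-T_i)y_n^{i-1},\quad d_n^2=\sum_i\beta_n^i\|a_n^i\|^2 .$$
Then $y_{n+1}=y_n-\sum_i\beta_n^ia_n^i$ and $\sum_i\beta_n^i\|a_n^i\|\le\sqrt N\,d_n$.

**Lemma 2** ([1]) *For $\lambda\in(0,1)$, the mapping $I-\lambda\mu F$ has Lipschitz constant $1-\lambda\vartheta$, where $\vartheta=\mu(\eta-\mu\kappa^2/2)$.*

**Lemma 3** *Every orbit has the following properties.*

*(a) For $z\in H$ and $a<b$,*
$$(1-\beta^*)\sum_{n=a}^{b-1}d_n^2\le\big(\|y_a-z\|+N(b-a)r(z)\big)^2 .$$

*(b) If $a\le n\le a+q$, then $r(y_n)^2\le C\sum_{k=a}^{a+q-1}d_k^2$.*

**Proof:** The identity for the squared norm of a convex combination, together with $\|T_iy-z\|\le\|y-z\|+r(z)$, gives
$$\|y_n^i-z\|^2+(1-\beta^*)\beta_n^i\|a_n^i\|^2\le\big(\|y_n^{i-1}-z\|+r(z)\big)^2 .$$
Add to the squared distance from $z$ all terms $(1-\beta^*)\beta_n^i\|a_n^i\|^2$ accumulated so far. The square root of this sum grows by at most $r(z)$ at each step, which proves (a).

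For (b), fix $i$. Some $k\in[a,a+q)$ has $\beta_k^i\ge\beta_*/q$, so $\|a_k^i\|\le Cd_k$. Moreover $\|y_k^{i-1}-y_n\|\le\sqrt N\sum_{l=a}^{a+q-1}d_l$. Now use the Lipschitz continuity of $I-T_i$. □

## 3 Iterative Algorithms

For an orbit ending at time 0, put $E(L)=\sum_{n=-L}^{-1}d_n^2$. The main estimate says that this sum cannot be concentrated in the last few steps unless the path $\Gamma$ is wide.

**Lemma 4** *Let $L\ge2$, $M=L^8$ and $w=w[-M,-L]$. If $\|y_{-M}-p\|\le1$ for some $p\in\mathcal F$, then*
$$E(L)\le\Big(1-\frac c{1+w}\Big)E(M)+\frac CL .$$

**Proof:** Lemma 3(a) gives $E(M)\le C$, so we may assume $L\ge q$. Put $J=[-M,-L]$ and $\Delta=E(M)-E(L)$.

*Step 1: a separate time scale for each mapping.* For $t\in J$ and $n=\lfloor t\rfloor$, set
$$\beta_i(t)=\beta_n^i,\quad a_i(t)=a_n^i,\quad\xi_i(t)=y_n^{i-1},\quad d(t)=d_n .$$
Put $d=0$ outside $J$, and let $y(t)$ interpolate the orbit linearly. Define
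$$b_i=\int_J\beta_i,\qquad s_i(t)=\frac1{b_i}\int_{-M}^t\beta_i .$$
By (iii′), $cM\le b_i\le M$. The definition of the width therefore gives $|s_i(t)-s_j(t)|\le Cw/M$. If $s_i(t')=s_j(t)$, it follows that $|\int_t^{t'}\beta_i|\le Cw$. Using (iii′) again, we find $h$ with $1\le h\le C(1+w)$ such that
$$s_i(t')=s_j(t)\ \Longrightarrow\ |t-t'|\le h.\tag5$$

For $0\le s\le1$, let $t_i(s)$ be the least $t\in J$ with $s_i(t)=s$. Put
$$v(s)=y_{-M}-\sum_i\int_{-M}^{t_i(s)}\beta_ia_i\,dt .$$
Then $v(1)=y_{-L}$. The substitution $b_i\,ds=\beta_i\,dt$ shows that $v$ is Lipschitzian and that, almost everywhere,
$$v'(s)=-\sum_ib_i\hat a_i(s),\qquad\hat a_i(s)=a_i(t_i(s)).$$

Let $\bar d(t)=\int_{t-h}^{t+h}d$. Then $d\le\bar d$, $\bar d^{\,2}\le2h\Delta$ and $\int\bar d^{\,2}\le4h^2\Delta$. By (5),
$$\|v(s_j(t))-y(t)\|\le\sqrt N\,\bar d(t).\tag6$$
Also $\|y(t)-\xi_i(t)\|\le2\sqrt N\,d(t)$. So the error $e_i(s)=v(s)-\xi_i(t_i(s))$ has norm at most $3\sqrt N\,\bar d(t_i(s))$. Changing variables, we obtain
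$$b_i\int_0^1\|\hat a_i\|^2\le\Delta,\qquad b_i\int_0^1\|e_i\|^2\le Ch^2\Delta,\qquad\int_0^1\|v'\|^2\le CM.\tag7$$

*Step 2: comparison with a translate.* Fix $\sigma\in(0,1]$ and write $\partial f(s)=f(s+\sigma)-f(s)$. Monotonicity of $I-T_i$ gives $\langle\partial\hat a_i,\partial v-\partial e_i\rangle\ge0$. Hence
$$\frac12\frac d{ds}\|\partial v\|^2\le\sum_ib_i\|\partial\hat a_i\|\,\|\partial e_i\| .$$
By (7) and the Cauchy–Schwarz inequality, for every $s_0\in[0,1-\sigma]$,
$$\|v(1)-v(1-\sigma)\|^2\le\|\partial v(s_0)\|^2+Ch\Delta .$$
The interval $[0,1]$ contains at least $1/(2\sigma)$ nonoverlapping intervals of length $\sigma$. On one of them $\int\|v'\|^2\le C\sigma M$. Taking $s_0$ to be its left endpoint, we get
$$\|v(1)-v(1-\sigma)\|^2\le C\sigma^2M+Ch\Delta.\tag8$$
This also holds trivially for $\sigma=0$.

*Step 3: an almost fixed point close to $y_{-L}$.* By Lemma 3(b) and $E(M)\le C$, there is an integer $n_1\in[-L-L^3,-L]$ such that $z=y_{n_1}$ satisfies $r(z)^2\le C/L^3$. Take $\sigma=1-s_1(n_1)$, so that $\sigma\le CL^3/M$. From (6) and (8),
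$$\|y_{-L}-z\|^2\le Ch\Delta+C/L^2 .$$
Lemma 3(a) now yields $E(L)\le Ch\,(E(M)-E(L))+C/L$. Add $ChE(L)$ to both sides and divide by $1+Ch$. □

**Theorem 5** *Assume (iii′). Let $D$ be a gauge, and suppose that $w[a,b]\le D(b-a)$ whenever $n-M\le a<b\le n$. Then every orbit satisfies*
$$r(y_n)\le Ce^{-c\Sigma_D(M)}\|y_{n-M}-p\|,\qquad p\in\mathcal F .$$

**Proof:** By shifting time and rescaling $H$, we may assume $n=0$ and $\|y_{-M}-p\|\le1$. All later points of the orbit lie in the same ball, and $r(y_0)\le2$. We may also assume $M\ge2$.

Let $L_k=2^{8^k}$, let $K$ be the largest index with $L_K\le M$, and put $\Sigma'=\sum_{k=1}^K1/D(L_k)$. Since $D$ is nondecreasing, $\Sigma_D(M)\le3+3\Sigma'$. Lemma 4 gives
$$E(L_k)\le\big(1-c/D(L_{k+1})\big)E(L_{k+1})+C/L_k,\qquad k<K .$$
Let $j=\lfloor\Sigma'/2\rfloor$. Then $\sum_{k=j+1}^K1/D(L_k)\ge\Sigma'/2$ and $\sum_{k\ge j}1/L_k\le C2^{-j}$. Iteration therefore gives $E(L_j)\le Ce^{-c\Sigma'}$.

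If $L_j\ge q$, Lemma 3(b) finishes the proof. Otherwise $\Sigma'$ is bounded, and $r(y_0)\le2$ suffices. □

**Theorem 6** *Assume (iii′), let $D$ be a gauge, and let $(x_n)$ be generated by (2).*

*(a) If $M\le n$ and $w[a,b]\le D(b-a)$ whenever $n-M\le a<b\le n$, then*
$$r(x_n)\le C\rho\Big(e^{-c\Sigma_D(M)}+\sum_{k=n-M}^{n-1}\lambda_k\Big).$$

*(b) If (i) and (3) hold and $w(L)\le D(L)$ for all $L$, then (2) has a uniform rate.*

**Proof:** Lemma 2 gives
$$\|x_{k+1}-p\|\le(1-\lambda_k\vartheta)\|x_k-p\|+\lambda_k\mu\|Fp\|.$$
Hence $\|x_k-p\|\le C\rho$ and $\|x_{k+1}-S_kx_k\|\le C\rho\lambda_k$. So $x_n$ lies within $C\rho\sum_{k=n-M}^{n-1}\lambda_k$ of the orbit started from $x_{n-M}$. Part (a) follows from Theorem 5.

For (b), let $\varepsilon_n$ be the supremum of $r(x_n)/\rho$ over all data. Fix $M$. For large $n$, part (a) applies with the gauge $2D$, so $\limsup_n\varepsilon_n\le Ce^{-c\Sigma_D(M)/2}$. Now let $M\to\infty$. □

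Besides the schedules satisfying (iv), this covers periodic schedules and quasiperiodic ones such as $\beta_n^i=\frac12+\frac14\sin(\omega_in)$. It also covers arbitrary schedules satisfying (iii) with $\beta_n^1=\dots=\beta_n^N$. If all widths are at most a constant $D\ge1$ and $\lambda_n=1/(n+2)$, the choice $M=\lfloor\sqrt n\rfloor$ gives $r(x_n)\le C\rho(\log n)^{-c/D}$ for $n\ge2$.

## 4 Counterexamples

In this section all constants are absolute unless a dependence is indicated. We use complex Hilbert spaces, which may be regarded as real ones, and write $\mathrm i$ for the imaginary unit. We take $N=2$ and
$$\beta_n^1=\tfrac12+u_n,\qquad\beta_n^2=\tfrac12-u_n,\qquad u_n=U_{n+1}-U_n,\qquad|u_n|\le\tfrac14 .$$
We call $(u_n)$ the *drive*. Comparing $U$ with its linear interpolant gives
$$w[a,b]\le\sqrt2\Big(\max_{[a,b]}U-\min_{[a,b]}U\Big).\tag9$$
For $N>2$, one adds identity mappings with relaxation $\frac12$.

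A large residual at a prescribed time is easy to produce if the operators may depend on time. A vector moving under a shift can supply this dependence, but an accurate clock of this kind loses its norm quickly. We therefore use a rough clock and a resonant drive to start a finer clock, and repeat. The induction runs backwards in time, from fine clocks to rough ones.

Fix an integer $m\ge1$. A *program* with parameters $(\tau,M,\Xi,\delta)$, where $\tau,M$ are positive integers and $\delta\le1\le\Xi$, consists of:

- a Hilbert space $K$ and an orthogonal projection $\Theta$ on it;
- nonexpansive linear operators $V_1(s),V_2(s)$ on $K$, for $s\in\mathbb Z$;
- a drive $(u_n)_{-M\le n<0}$ and vectors $z_n\in K$, for $n\le0$.

Let $S_n(s)$ be the sweep formed from $V_1(s),V_2(s)$ and $u_n$. Put
$$\delta_n=\max_{|s-n|\le\tau}\|S_n(s)z_n-z_{n+1}\|,\qquad\ell_n=\max_{|s-n|\le\tau}\|V_1(s)z_n-z_n\| .$$
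We require three properties.

(P1) There is $\xi\in K$ with $\|\xi\|\le\Xi$ such that $z_n=\xi$ for $n\le-M$, and $V_j(s)\xi=\xi$ for $j=1,2$ and $s<-M+\tau$.

(P2) We have $m+\tau\le M\le\tau^{1.3}$ and, summing over $-M\le n<0$,
$$\sum|u_n|\le\tau^{3/4},\qquad\sum\ell_n\le\Xi\tau^{3/4},\qquad\sum\delta_n\le\delta .$$

(P3) $\Theta\xi=\Theta z_{-m}=0$ and $\|\Theta z_0\|=1$.

By (P1), $\delta_n=\ell_n=0$ for $n<-M$, however the drive is extended. Also $\|z_n\|\le\Xi+\delta\le2\Xi$ for all $n$.

We next define the clock. Let $\tau$ be large, and let $\mathbb G$ be $\mathbb Z$, or $\mathbb Z_P$ with $P\ge4\tau$. Let $R$ be the shift $Rf(\theta)=f(\theta-1)$. Fix a nonzero smooth function $\Phi$ supported in $[-\frac12,\frac12]$. Let $\phi\in\ell^2(\mathbb G)$ be the normalization of $\theta\mapsto\Phi(\theta/\tau)$, and put $\phi_n=R^n\phi$. Then
$$\|(R-I)\phi\|\le C\tau^{-1},\qquad\|(R-I)^2\phi\|\le C\tau^{-2}.$$
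Represent $\mathbb G$ by an interval $J$ of integers. On $\ell^2(\mathbb G)\otimes K$, define the nonexpansive operators
$$\hat V_1f(\theta)=V_1(\theta)f(\theta-2),\qquad\hat V_2f(\theta)=V_2(\theta)f(\theta),\qquad\theta\in J .$$
Let $\hat S_n$ be the sweep formed from them and $u_n$.

**Lemma 7** *If $J$ contains all integers in $[n-\tau,n+\tau]$, then*
$$\|\hat S_n(\phi_n\otimes z_n)-\phi_{n+1}\otimes z_{n+1}\|\le\delta_n+C\Big(\frac{\ell_n+\Xi|u_n|}\tau+\frac\Xi{\tau^2}\Big)$$
*and $\|(\hat V_1-I)(\phi_n\otimes z_n)\|\le\ell_n+C\Xi/\tau$.*

**Proof:** Let $V_1$ denote pointwise application of $V_1(\theta)$. Put $\beta=\frac12+u_n$ and $V_1^n=(1-\beta)I+\beta V_1$. Then
$$(1-\beta)I+\beta\hat V_1=V_1^n\Big[R+\tfrac12(R-I)^2+u_n(R^2-I)\Big]+\beta(1-\beta)(V_1-I)(R^2-I).$$
Apply this to $\phi_n\otimes z_n$, and then apply the relaxation of $\hat V_2$. All functions that occur are supported in $[n-\tau,n+\tau]$. The term containing $R$ alone gives $\theta\mapsto\phi_{n+1}(\theta)S_n(\theta)z_n$, which is within $\delta_n$ of $\phi_{n+1}\otimes z_{n+1}$. The other terms give the stated errors.

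The second estimate follows from $\hat V_1-I=(V_1-I)R^2+(R^2-I)$. □

The next lemma replaces the tolerance $\tau$ by a higher power of $\tau$. Its cost is inversely proportional to the permitted width.

**Lemma 8** *There is a constant $A_0\ge1$ such that the following holds for all sufficiently large $\tau$. Let $g=\lfloor\tau^{1/20}\rfloor$ and $A_0\le A\le g$. From a program with parameters $(\tau,M,\Xi,\delta)$ one can construct a program with the same $m$ and with parameters*
$$\tau'=g\tau,\qquad M'>M,\qquad\Xi'=e^{A_0/A}\,\Xi,\qquad\delta'=\delta+C\Xi/g,$$
*provided $\delta'\le1$. The new drive extends the old one. On $[-M',-M]$ it is given by a sequence $U$ that vanishes at both ends and satisfies $|U_n|\le A$ and $|u_n|\le g^{-2}$.*

**Proof:** *Step 1: an auxiliary system.* Put $P=4\tau'$ and $\sigma=g^3P$. Choose $\Omega\in(2\pi/\sigma)\mathbb Z$ with
$$\tfrac12(A\sigma)^{-1/2}\le\Omega\le(A\sigma)^{-1/2}.$$
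Let $\nu_l=2\pi l/P$, and let $\chi_l$ be the normalized character of $\mathbb Z_P$ with $R\chi_l=e^{-\mathrm i\nu_l}\chi_l$.

The space $\mathcal E=\ell^2(\mathbb Z_P)\otimes\mathbb C^3$ is the orthogonal sum of the *blocks* $\chi_l\otimes\mathbb C^3$. Call a block *active* if $|l|\le g^2$. Let $e_0,e_1,e_2$ be the standard basis of $\mathbb C^3$. Let $\Pi_j$ project onto *level $j$*, that is, onto $\ell^2(\mathbb Z_P)\otimes e_j$. Since $\tau$ is of order $g^{20}$, active blocks satisfy
$$|\nu_l|\le2g^{-19},\qquad A|\nu_l|\le\Omega/2,\qquad\Omega\le g^{-12},\qquad A\Omega\le g^{-11.5},\qquad A^2\Omega\le1.\tag{10}$$

Put
$$b=-M-P,\qquad a=b-2(2g^2+1)\sigma,\qquad M'=\tau'-a.$$
Then $M'\le Cg^{26}\le(\tau')^{1.3}$. Divide $[a,b)$ into slots of length $\sigma$, and assign two consecutive slots to each active block $l$.

- In its first slot, put $\omega=\Omega$ and $X=e_0e_1^*+e_1e_0^*$.
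- In its second slot, put $\omega=\Omega-\nu_l$ and $X=e_1e_2^*+e_2e_1^*$.

Here $X$ acts on block $l$ and vanishes on all other blocks. In a slot beginning at $n_0$, define
$$U_n=A\sin\omega(n-n_0),\qquad B(n)=\frac\pi{2A\omega\sigma}X .$$
Put $B=0$ outside $[a,b)$, and $U=0$ on the rest of $[-M',-M]$. Since $\omega\sigma\in2\pi\mathbb Z$, the sequence $U$ vanishes at all slot endpoints. Moreover $|u_n|\le2A\Omega$ for $-M'\le n<-M$, and $\|B(n)\|\le C\Omega$.

Let $\tilde R$ act as $R^2$ on level 2 and as the identity on levels 0 and 1. Define unitary operators on $\mathcal E$ by
$$W_1(s)=e^{-\mathrm i(\Omega\Pi_1+B(s))}\tilde R,\qquad W_2(s)=e^{-\mathrm i(\Omega\Pi_1-B(s))}.$$
Let $\mathcal W_n(s)$ be the sweep formed from them and $u_n$. On an active block $l$, for $-M'\le n<-M$ and every $s$, Taylor expansion and (10) give
$$\mathcal W_n(s)=I-\mathrm i\Lambda-2\mathrm iu_nB(s)+O(\Omega^2),\qquad\Lambda=\operatorname{diag}(0,\Omega,\nu_l).\tag{11}$$

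*Step 2: transfer to level 2.* Consider the recursion $\psi_{n+1}=\mathcal W_n(n)\psi_n$, starting at time $a$ from $\chi_l\otimes e_0$ in an active block. This vector is fixed until the first slot of block $l$.

In either slot of that block, put $t=n-n_0$ and $\zeta_n=e^{\mathrm i\Lambda t}\psi_n$. We have
$$e^{\mathrm i\Lambda t}Xe^{-\mathrm i\Lambda t}=X\cos\omega t+Y\sin\omega t$$
for a fixed matrix $Y$ of norm 1. Also $u_n=A\omega\cos\omega t+O(A\Omega^2)$. With $\epsilon=\pi/(2\sigma)$, equation (11) therefore becomes
$$\zeta_{n+1}=\big(I-\mathrm i\epsilon X-\mathrm i\epsilon O_n+O(\Omega^2)\big)\zeta_n,\qquad O_n=X\cos2\omega t+Y\sin2\omega t .$$
The sums $G_n=\sum_{n_0\le k<n}O_k$ have norm at most $C/\Omega$. Since $\|\zeta_n\|\le1$, the vectors $\tilde\zeta_n=(I+\mathrm i\epsilon G_n)\zeta_n$ satisfy
$$\tilde\zeta_{n+1}=e^{-\mathrm i\epsilon X}\tilde\zeta_n+O(\Omega^2+\epsilon^2/\Omega).$$
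Now $\sigma\Omega^2\le1/A$ and $\epsilon/\Omega\le CA\Omega\le C/A$. Summing over the slot gives
$$\zeta_{n_0+\sigma}=e^{-\mathrm i\pi X/2}\zeta_{n_0}+O(1/A).$$
Up to scalar factors of modulus one and errors $O(1/A)$, the first slot thus sends $e_0$ to $e_1$, and the second sends $e_1$ to $e_2$.

After these two slots, each sweep multiplies the $e_2$ coefficient by $1-\beta_n^1+\beta_n^1e^{-2\mathrm i\nu_l}$. This factor has modulus at least $1-\nu_l^2$, and $M'\nu_l^2\le Cg^{-12}$. Hence the $e_2$ coefficient $c_l$ at time $n_1=b+\tau'$ satisfies $|c_l|\ge1-C_1/A$, with an absolute constant $C_1\ge1$. Take $A_0=2C_1$.

From now on, let $(\psi_n)_{n\le0}$ denote the solution of the same recursion with
$$\psi_n=\psi=\sum_{|l|\le g^2}c_l^{-1}\langle\phi_{n_1},\chi_l\rangle\,\chi_l\otimes e_0\qquad(n\le a).$$
Then $\|\psi\|\le e^{A_0/A}$. The level 2 component of $\psi_{n_1}$ is the projection of $\phi_{n_1}$ onto the active characters. For the other characters, indexed by $|l|\le P/2$, we have $|1-e^{-\mathrm i\nu_l}|\ge4g^2/P$. Consequently
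$$\|\Pi_2\psi_{n_1}-\phi_{n_1}\otimes e_2\|\le\frac P{4g^2}\|(R-I)\phi\|\le\frac Cg.\tag{12}$$

*Step 3: the new program.* Let $K'=\mathcal E\otimes K$, $\Theta'=I\otimes\Theta$ and $\xi'=\psi\otimes\xi$. For $s\in\mathbb Z$, represent $\mathbb Z_P$ by $J_s=[s-P/2,s+P/2)$.

Define $V_j'(s)$ as follows. First apply $W_j(s)\otimes I$. Then, on level 2 only, apply $V_j(\theta)$ pointwise, with $\theta\in J_s$. Put
$$z_n'=\begin{cases}\psi_n\otimes\xi,&n<n_1,\\ (I-\Pi_2)\psi_n\otimes\xi+\phi_n\otimes e_2\otimes z_n,&n\ge n_1.\end{cases}$$
Properties (P1) and (P3) follow directly. Also $M'\ge m+\tau'$, and the new drive satisfies
$$\sum|u_n|\le\tau^{3/4}+Cg^{14.5}\le(\tau')^{3/4}.$$

*Step 4: the remaining estimates in (P2).* Let $|s-n|\le\tau'$.

Suppose first that $n<n_1$. Then $J_s\subset(-\infty,-M)$, so $V_j'(s)$ acts on $\mathcal E\otimes\xi$ as $W_j(s)\otimes I$. The sweeps $\mathcal W_n(s)$ and $\mathcal W_n(n)$ differ only if $n$ is within $\tau'$ of a slot endpoint. There are at most $Cg^2\tau'$ such $n$. For each of them, (11) bounds the resulting error by $C\Xi A\Omega^2\le C\Xi/\sigma$. These errors total at most $C\Xi/g$. By (12), the change of formula at $n_1$ adds at most $C\Xi/g$.

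Suppose next that $n\ge n_1$. Then $B(s)=0$, so the three levels are invariant. On levels 0 and 1 there is no error. On level 2, the operators are the $\hat V_j$ associated with $J_s$, and $J_s$ contains $[n-\tau,n+\tau]$. By Lemma 7, the errors total at most
$$\delta+C\Xi(\tau^{-1/4}+M'\tau^{-2})\le\delta+C\Xi/g .$$

Finally, $\|W_1(s)-I\|\le C\Omega$ on active blocks. The second estimate of Lemma 7 therefore gives
$$\sum\ell_n'\le\Xi\tau^{3/4}+C\Xi M'(\Omega+\tau^{-1})\le\Xi'(\tau')^{3/4}.\qquad\square$$

**Theorem 9** *There are absolute constants $D_0,C$ with the following property. For every gauge $D$ with $\sup D>D_0$, there is $c_D>0$ such that for each $n\ge1$ one can find*

- *a schedule with $N=2$, values in $[\frac14,\frac34]$ and $w[a,b]\le D(b-a)$ for all $a<b$,*
- *two nonexpansive linear operators, and*
- *an orbit with $\|y_0\|\le1$,*

*for which $r(y_n)\ge c_De^{-C\Sigma_D(n)}$.*

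**Proof:** Put $D_0=4A_0$. Starting from a large $\tau_0$, define
$$g_k=\lfloor\tau_k^{1/20}\rfloor,\qquad\tau_{k+1}=g_k\tau_k,\qquad A^{(k)}=\min\{g_k,D(g_k)/4\}.$$
If $\tau_0$ is large enough, then $A^{(k)}\ge A_0$ and $g_{k+1}\ge g_k^{1.04}$ for all $k$.

For the initial program, take $m=g_0\tau_0$, $M_0=m+\tau_0$, $K=\mathbb C^2$, $\xi=(1,0)$ and zero drive. Let $\Theta$ project onto the second coordinate, and let $Q$ be the rotation through $\pi/(2m)$. Put
$$V_j(s)=\begin{cases}I,&s<-m,\\Q,&s\ge-m,\end{cases}\qquad z_n=Q^{\max\{n+m,0\}}\xi .$$
The errors $\delta_n$ are $O(1/m)$ for $|n+m|\le\tau_0$ and $O(1/m^2)$ afterwards. This is therefore a program with parameters $(\tau_0,M_0,1,C/g_0)$.

Apply Lemma 8 repeatedly, with $A=A^{(k)}$ at stage $k$. The $k$-th program has
$$\Xi_k=\exp\Big(A_0\sum_{l<k}1/A^{(l)}\Big)\le e^k .$$
For large $\tau_0$, its error parameter is at most $C\sum_le^l/g_l\le\frac18$. All these programs use restrictions of a single drive $(u_n)_{n<0}$.

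We check the widths on a window of length $L$. The stages with $g_k\le L$ have $|U|\le D(L)/4$. The remaining stages change $U$ by at most $L\max_{g_k>L}g_k^{-2}\le1/g_0$. By (9), the width is at most
$$\sqrt2\,\big(D(L)/2+1/g_0\big)\le0.8\,D(L).\tag{13}$$

Now apply Lemma 7 to the $k$-th program with $\mathbb G=J=\mathbb Z$. The operators $T_j=\hat V_j$ do not depend on time. The orbit starting from $\phi_{-M_k}\otimes\xi$ at time $-M_k$ stays within
$$\tfrac18+C\Xi_k(\tau_k^{-1/4}+M_k\tau_k^{-2})\le\tfrac14$$
of $\phi_n\otimes z_n$. By (P3), $\|y_0-y_{-m}\|\ge\frac12$. Then (4) gives
$$\|y_{-M_k}\|\le\Xi_k,\qquad r(y_{-m})\ge\frac1{4m}.\tag{14}$$

Given $n$, take the least $k$ with $M_k\ge n+m$. Restart this orbit at time $-m-n$, divide it by $\Xi_k$, and shift the time index. Extend the schedule by zero drive after the end of the program.

For $l<k$ we have $g_l\le\tau_l\le M_l-m<n$. Each interval $[2^{2^j},2^{2^{j+1}})$ contains at most 18 of the numbers $g_l$. Hence $\log\Xi_k\le C+C\Sigma_D(n)$, and (14) proves the theorem. □

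For a constant gauge $D>D_0$, the worst residual of an orbit thus lies between constant multiples of $(\log n)^{-C/D}$ and $(\log n)^{-c/D}$. Bounded width guarantees a rate, but not a polynomial one.

Algorithm (2) forgets its starting point. To treat it, we need a clock that remains at rest until the schedule releases it.

**Theorem 10** *Let $D$ be a gauge with $\Sigma_D(\infty)<\infty$, and let $(\lambda_n)\subset(0,1)$ satisfy (i) and (ii). There are $\varepsilon_0>0$ and a schedule with $N=2$, values in $[\frac14,\frac34]$ and $w(L)\le D(L)$ for all $L$, with the following property. For infinitely many $n$, there are nonexpansive linear operators $T_1,T_2$ and a vector $v$ with $\|v\|\le1$ such that (2), with $F=I-v$, $\mu=1$ and $x_0=v$, gives $r(x_n)\ge\varepsilon_0$. In particular, (2) has no uniform rate.*

**Proof:** The gauge is unbounded, so we may use the programs from the preceding proof. Convergence of the series gives $\Xi=\sup_k\Xi_k<\infty$.

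*Step 1: a clock that can be stopped.* Fix an integer $\gamma\ge1$. Take a program with large index $k$, and omit that index. Put $a=-M-10\tau$ and set $u_n=0$ for $a\le n<-M$.

Let $\zeta$ be multiplication by a fixed smooth real function of $(\theta-a)/\tau$. We require it to equal 1 for $|\theta-a|\le\tau$ and to vanish for $|\theta-a|\ge2\tau$. On $\ell^2(\mathbb Z)\otimes K$, put
$$Z=\tfrac12\zeta(R-R^{-1})\zeta,\qquad T_1=\hat V_1e^{\gamma Z},\qquad T_2=e^{-\gamma Z}\hat V_2 .$$
The operator $Z$ is skew-adjoint, so $T_1$ and $T_2$ are nonexpansive.

Let $f=\phi_n\otimes\xi/\Xi$, with $a\le n\le a+4\tau$. Throughout a sweep applied to $f$, supports stay to the left of $-M$, where the operators $V_j(\theta)$ fix $\xi$. By smoothness, any product of two factors taken from $Z$ and $R-I$ sends $f$ to a vector of norm $O(\tau^{-2})$. Thus a sweep with drive $u$ sends $f$ to
$$f+(1+2u)(R-I)f+2u\gamma Zf+O(\gamma^2\tau^{-2}).\tag{15}$$

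Put $v=\phi_a\otimes\xi/\Xi$. Since $Zv=(R-I)v+O(\tau^{-2})$, a sweep with drive $u=-1/(2\gamma+2)$ moves $v$ by at most $C\gamma^2\tau^{-2}$.

For $u=0$, on the other hand, (15) equals $Rf+O(\gamma^2\tau^{-2})$. For $n>a+4\tau$, the vector $\phi_n\otimes z_n$ lies to the right of the support of $\zeta$, and Lemma 7 applies unchanged. As in the preceding proof, when $k$ is large in terms of $\gamma$, the orbit with $y_a=v$ satisfies
$$\|y_0-y_{-m}\|\ge\frac1{2\Xi}.\tag{16}$$

*Step 2: the schedule.* Put $\varepsilon=1/(40\Xi)$. Divide a tail of $\mathbb N$ into consecutive intervals $I_j$ with
$$\varepsilon\le\sum_{n\in I_j}\lambda_n\le2\varepsilon.$$
Their lengths tend to infinity. Hence $|I_j|=\max_{i\le j}|I_i|$ for infinitely many $j$.

We extend the schedule successively for $\gamma=1,2,\dots$. At each stage, choose a very large index $j$ of this kind. Let $k$ be the largest index with $M_k+10\tau_k\le|I_j|$. Then
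$$|I_j|\le2\tau_{k+1}^{1.3}\le2\tau_k^{1.4}.$$
Use the constant drive $-1/(2\gamma+2)$ until the start of $I_j$. From there, use the drive of Step 1 on $[a,0)$.

The constant drives tend to zero. Their contribution to the width of a window of fixed length therefore vanishes in the limit. The estimate leading to (13) gives $w(L)\le D(L)$.

Now run (2) with the operators and the vector $v$ belonging to this stage. It reads
$$x_{n+1}=(1-\lambda_n)S_nx_n+\lambda_nv.$$
Thus $\|x_n\|\le1$ and
$$\|x_{n+1}-v\|\le(1-\lambda_n)\|x_n-v\|+\|S_nv-v\|.$$
Let $I_{j_0}$ be the first interval lying after the earlier stages. At the start of $I_j$, the distance from the iterate to $v$ is at most
$$2e^{-\varepsilon(j-j_0)}+\frac{C\gamma^2\tau_k^{-2}|I_j|}{1-e^{-\varepsilon}} .$$
We choose $j$ so large that this is at most $\varepsilon$ and (16) holds.

During the program, the iterates then stay within $5\varepsilon$ of the orbit from $v$. Let $x$ be the iterate corresponding to program time $-m$. By (16) and nonexpansiveness, the next $m$ sweeps move $x$ by at least
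$$\frac1{2\Xi}-10\varepsilon=\frac1{4\Xi}.$$
By (4), $r(x)\ge1/(8m\Xi)$. This bound is the same at every stage, while $\rho\le2$ for $p=0$. □

## 5 Extensions

Theorem 6 also holds for the general algorithm studied in [3], which extends that of Tian [4]:
$$x_{n+1}=\lambda_nf(x_n)+(I-\lambda_n\mu F)S_nx_n .$$
Here $f$ has Lipschitz constant $\alpha<\vartheta$, the constants may depend on $\alpha$, and $\rho=\|x_0-p\|+\|\mu Fp-f(p)\|$. Indeed, Lemma 2 gives
$$\|x_{n+1}-p\|\le\big(1-(\vartheta-\alpha)\lambda_n\big)\|x_n-p\|+\lambda_n\|\mu Fp-f(p)\|,$$
and the rest of the proof is unchanged. Strict pseudo-contractions are covered by the reduction in [3], which only rescales their residuals.

Finally, we consider norm convergence of products of linear operators. Powers of one averaged linear operator converge strongly [10]. Sakai [11] proved strong convergence for all almost cyclic products of finitely many orthogonal projections, whereas unrestricted products can diverge [12]. For averaged operators the almost cyclic property is not enough, and (3) is the sharp additional bound.

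By the widths of an order $(i_n)$ we mean those of the path that counts the occurrences of each index.

**Theorem 11** *Let $D$ be a gauge.*

*(a) Assume (3) and (iii′), and suppose that $w[a,b]\le D(b-a)$ for all $a<b$. If $T_1,\dots,T_N$ are nonexpansive and linear, then $S_{n-1}\cdots S_0$ converges strongly to the orthogonal projection onto $\mathcal F$. In particular, products of finitely many averaged linear operators converge strongly in every almost cyclic order whose widths are bounded by $D$.*

*(b) If (3) fails, there are two firmly nonexpansive linear operators on a separable Hilbert space, and an almost cyclic order with widths $O(D(L))$ on windows of length $L$, whose products do not converge strongly.*

**Proof:** (a) Taking adjoints reverses both time and the order of the indices. Neither operation affects (iii′) or the widths. Theorem 5 therefore gives
$$\|S_{n-1}\cdots S_0(I-T_i)\|\le Ce^{-c\Sigma_D(n)}\to0 .$$
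A nonexpansive linear operator and its adjoint have the same fixed vectors. Hence the ranges of the operators $I-T_i$ span a dense subspace of $\mathcal F^\perp$. The products fix $\mathcal F$, so the assertion follows.

(b) Write $G_j=I-T_j$. Since $\sup_k\Xi_k<\infty$, (14) gives $c_0>0$ such that, for every $k$, the operators in the proof of Theorem 9 satisfy
$$\|G_jS_{-m-1}\cdots S_{-M_k}\|>c_0$$
for some $j$. Take adjoints and interchange the two indices. Then form the Hilbert space ultraproduct along a free ultrafilter in $k$.

Since all programs use one drive, this produces a fixed schedule with values in $[\frac14,\frac34]$, with $\beta_n^1+\beta_n^2=1$ and with widths bounded by $D$. It also produces nonexpansive linear operators, again called $T_1,T_2$, and an orbit such that
$$y_0\in\operatorname{ran}G_j\subset\mathcal F^\perp\ \text{ for some }j,\qquad\|y_n\|\ge c_0\quad(n\ge0).$$
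By Lemma 3, $\sum_nr(y_n)^2<\infty$.

We round this schedule to an order. Put $Q_j=(I+T_j)/2$, and let $\Gamma_1$ be the first coordinate of $\Gamma$. Define
$$k_n=\lfloor2\Gamma_1(n+1)\rfloor-\lfloor2\Gamma_1(n)\rfloor\in\{0,1,2\},\qquad\tilde S_n=Q_2^{2-k_n}Q_1^{k_n}.$$
The counting path of the resulting order stays within a bounded distance of $2\Gamma$. The order is therefore almost cyclic and has widths $O(D)$.

The numbers $\epsilon_n=\beta_n^1-k_n/2$ have bounded partial sums. Moreover, $S_n-\tilde S_n$ equals $\epsilon_n(G_2-G_1)$ plus a combination of products $G_jG_l$ with bounded coefficients.

Let $\tilde y_a=y_a$ and $\tilde y_{n+1}=\tilde S_n\tilde y_n$. Fix $b>a$ and a unit vector $e$. Put
$$e_n=\tilde S_{n+1}^*\cdots\tilde S_{b-1}^*e,\qquad r_n^*=\max_j\|G_j^*e_n\|.$$
Lemma 3, applied to the adjoints, gives $\sum_{n=a}^{b-1}(r_n^*)^2\le C$. We also have
$$\langle y_b-\tilde y_b,e\rangle=\sum_{n=a}^{b-1}\langle(S_n-\tilde S_n)y_n,e_n\rangle .$$
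Each term containing a product $G_jG_l$ is bounded by $Cr(y_n)r_n^*$. For the remaining terms, put $f_n=\langle(G_2-G_1)y_n,e_n\rangle$. Then
$$f_{n+1}-f_n=\langle y_{n+1}-y_n,(G_2-G_1)^*e_{n+1}\rangle+\langle(G_2-G_1)y_n,e_{n+1}-e_n\rangle .$$
Thus $|f_n|\le2r(y_n)$ and $|f_{n+1}-f_n|\le Cr(y_n)r_{n+1}^*$. Summation by parts and the Cauchy–Schwarz inequality yield
$$\|y_b-\tilde y_b\|\le C\Big(\sum_{n\ge a}r(y_n)^2\Big)^{1/2}.$$

Choose $a$ so large that the right side is at most $c_0/2$, and start the order there. Then $\|\tilde y_n\|\ge c_0/2$ and $\tilde y_n\in\mathcal F^\perp$ for all $n\ge a$, while $r(\tilde y_n)\to0$. A norm limit would be a nonzero element of $\mathcal F\cap\mathcal F^\perp$, which is impossible.

Restricting to the smallest closed invariant subspace containing $y_a$ gives a separable example. □

## References

[1] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, Amsterdam, 2001, pp. 473–504.

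[2] H. Y. Zhou, P. Y. Wang, A simpler explicit iterative algorithm for a class of variational inequalities in Hilbert spaces, *J. Optim. Theory Appl.*, 161 (2014), pp. 716–727.

[3] C. P. Yang, S. N. He, *Convergence of explicit iterative algorithms for solving a class of variational inequalities*.

[4] M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, *Nonlinear Anal.*, 73 (2010), pp. 689–694.

[5] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.*, 27 (2017), pp. 640–660.

[6] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, 15 (2021), pp. 405–418.

[7] N. Dumitru, L. Leuştean, Quantitative asymptotic regularity and $T$-asymptotic regularity for the inexact generalized Halpern iteration, arXiv:2603.17105, 2026.

[8] D. Körnlein, Quantitative strong convergence for the hybrid steepest descent method, arXiv:1610.00517, 2016.

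[9] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[10] J.-B. Baillon, R. E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, *Houston J. Math.*, 4 (1978), pp. 1–9.

[11] M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, *Appl. Anal.*, 59 (1995), pp. 109–120.

[12] E. Kopecká, A. Paszkiewicz, Strange products of projections, *Israel J. Math.*, 219 (2017), pp. 271–286.

[13] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. I. Jordan, Perturbed iterate analysis for asynchronous stochastic optimization, *SIAM J. Optim.*, 27 (2017), pp. 2202–2229.

[14] K.-O. Widman, Hölder continuity of solutions of elliptic systems, *Manuscripta Math.*, 5 (1971), pp. 299–308.

[15] J. S. Howland, Stationary scattering theory for time-dependent Hamiltonians, *Math. Ann.*, 207 (1974), pp. 315–335.

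[16] I. I. Rabi, Space quantization in a gyrating magnetic field, *Phys. Rev.*, 51 (1937), pp. 652–654.
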